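# Power-law thermodynamic cost of prediction from rare observations at finite gating contrast

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dobrynin and Stroujkova showed that an autonomous memory driven by a rarely updated sensor can hold predictive information of order $P/\ln(1/P)$ at power $P$, and that three states suffice. Their design lets the sensor turn transitions completely off. We determine what remains when the sensor changes each rate by at most a fixed factor $R$, escape rates are bounded, and only the memory is read. Every fixed number of states is then limited to $P^2$. For $R\ge9$, the optimum over all finite networks is $P^{\min(\zeta,2)+o(1)}$, with an explicit exponent $\zeta>1$. For $R\ge9$ and $\zeta<2$, we also find the exact exponent of the trade-off between information and work at sampling frequency $f$. In this regime, holding a fixed fraction of the information attainable with unlimited fuel requires work $k_BT(\gamma/f)^{1-o(1)}$ per observation, where $\gamma$ is the switching rate of the environment. Explicit counters attain all of these exponents.

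## 1. Introduction.

The energy that a sensing system spends limits how well it can predict its environment [1–3]. Dobrynin and Stroujkova [4] recently studied this limit for observations made at a frequency $f$ far below the environmental switching rate $\gamma$. They proved that the predictive information of an autonomous memory is at most of order $P/\ln(P_{ref}/P)$ at power $P$, and attained this order with three states. Their network has channels that are open for one sensor value and absent for the other. A ligand or catalyst, however, changes a rate by a finite factor. Can the construction be improved to work with such gates, perhaps by cascading many of them as in kinetic proofreading [5,6]?

We show that it cannot. Suppose that escape rates are at most $\kappa$, that the sensor changes each rate by at most a factor $R$, and that only the memory is read. For $R\ge9$ and a positive sampling cost, the largest predictive information over all finite networks is

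$$G^*(P)=P^{\min(\zeta,2)+o(1)},\qquad \zeta=\frac{2}{\ln R}\,\operatorname{arcosh}\!\left[\left(1+\frac{2\gamma}{\kappa}\right)\cosh\frac{\ln R}{2}\right],\qquad P\to0. \tag{1}$$

The exponent exceeds one at every finite contrast. It tends to one as $R\to\infty$.

The reason is a delay. A useful record of a sensor change must occur spontaneously with probability of order $f/\gamma$ or less. Gates of finite contrast need of order $\ln(\gamma/f)$ steps to provide that certainty. Meanwhile the observation loses its relevance exponentially, which costs a power of $f$. A memory can recover part of the loss by singling out unusually fast detections. To do so it must also time its false starts, and this takes work.

Several ingredients have precedents. Owen, Gingrich and Horowitz [7] and Owen and Horowitz [8] bounded the static sensitivity of kinetic networks using spanning trees, and our bound for a fixed number of states follows that approach. Our counter is a version of the saturating counter of Hellman and Cover [9] and of Page's change detector [10]. Poor [11] showed that Page's rule is not optimal when delay is penalized exponentially. These detection results put no price on dissipation. The main new step here is a converse that accounts for dissipation and is uniform in network size, topology and relaxation times.

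## 2. Model and Results

We use the model of Ref. [4], in units where $\gamma=k_BT=1$. The environment $Y=\pm1$ flips at unit rate, so its correlations decay at rate $\lambda=2$. At Poisson rate $f$ the sensor $Z=\pm1$ is overwritten by a reading that equals $Y$ with probability $(1+\eta)/2$, where $0<\eta\le1$. Each reading costs $E_s>0$.

The memory $M$ has $n<\infty$ states and jumps from $i$ to $j$ at rate $w^z_{ij}$ while $Z=z$. Its graph is connected and every channel has a reverse. We require

$$\sum_{j\ne i}w^z_{ij}\le\kappa,\qquad R^{-1}w^-_{ij}\le w^+_{ij}\le R\,w^-_{ij}. \tag{2}$$

The second condition, with *gating contrast* $R=e^F>1$, is our only addition to the model. Ratios of forward to backward rates remain unrestricted, and the network may be redesigned for each $f$.

With $a_z(i)=\Pr(Z=z,M=i)$ in the stationary state, define

$$P_m=\sum_z\sum_{i\ne j}a_z(i)w^z_{ij}\ln\frac{w^z_{ij}}{w^z_{ji}},\qquad \mathcal W=1+\frac{P_m}{f},\qquad L=\ln\frac1f. \tag{3}$$

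Here $P_m$ is the memory power, and $\mathcal W-1$ is the work per observation. The predictive information is $G_\tau=I(M_t;Y_{t+\tau})$ for a fixed $\tau\ge0$. We write $G^*(P)$ for its supremum over all $f$ and all memories with $fE_s+P_m\le P$.

All statements below hold for sufficiently small $f$ or $P$. The constants in $\lesssim$ and $\gtrsim$, and the smallness thresholds, may depend on the fixed parameters and exponents. They never depend on the memory.

Two exponents govern the problem. Let

$$m(s)=\frac{R^{1+s}+R^{-s}}{1+R}=\frac{\cosh[(s+\frac12)F]}{\cosh(F/2)},$$

and define $s_*,\sigma_*>0$ and $\zeta,\zeta_0$ by

$$m(s_*)=1+\frac\lambda\kappa,\qquad m(\sigma_*)=\Big(1+\frac\lambda\kappa\Big)^2,\qquad \zeta=1+2s_*,\qquad\zeta_0=1+\sigma_*. \tag{4}$$

The function $m$ increases from $m(0)=1$. Jensen's inequality gives $m(s)^2<m(2s)$ for $s>0$. Hence $s_*<\sigma_*<2s_*$, and $1<\zeta_0<\zeta$.

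We first bound the information without regard to work. For every $R>1$, a memory with $n$ states obeys

$$G_\tau\le2R^{2n-2}f^2. \tag{5}$$

The two-state memory of Ref. [4] can be built with any contrast $R>1$ and attains order $P^2$. The optimum over at most $n$ states is therefore $\Theta(P^2)$ for every fixed $n\ge2$, and the third state loses its special role. Memories of arbitrary size and arbitrary power obey the *kinetic ceiling*

$$G_\tau\lesssim f^{1+\sigma}\qquad\text{for every }0<\sigma<\min(\sigma_*,1). \tag{6}$$

Thus no memory with finite contrast keeps a fixed fraction of the information, of order $f$, that is available to an ideal observer.

Our main bound includes the work. If $R\ge9$ and $\zeta<2$, every memory satisfies

$$G_\tau\lesssim f^{\zeta}\,\mathcal W^{\Delta}\,\min\Big(1,\frac{\mathcal W}{L}\Big)^{1-\Delta}\qquad\text{for every }\zeta-\zeta_0<\Delta<1. \tag{7}$$

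The proof splits each probability flux into a part that is balanced by its reverse and a remainder. The balanced part can deliver only $f^\zeta$. The remainder can deliver more, but it produces entropy.

A chain of $O(L)$ states attains the exponent $\zeta$. It steps at total rate $\kappa$, with odds $R:1$ in the direction given by the sensor. Its informative state lies about $L/F$ steps from one end. For every $R>1$ with $\zeta<2$, this counter gives

$$G_\tau\gtrsim f^\zeta,\qquad P_m\lesssim fL. \tag{8}$$

Letting the counter run for a fraction $1/L$ of the time and comparing with Eq. (7), we find for $R\ge9$ and $\zeta<2$ that

$$\frac{P^\zeta}{\ln(1/P)}\lesssim G^*(P)\lesssim\frac{P^\zeta}{[\ln(1/P)]^{1-\Delta}},\qquad\zeta-\zeta_0<\Delta<1. \tag{9}$$

By Eq. (5), of order $\ln(1/P)$ states are also necessary. For $R\ge9$ and $\zeta\ge2$ we prove $G^*(P)=P^{2+o(1)}$, so no network improves on the exponent of two states. These two cases give Eq. (1).

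To pass from $\zeta$ toward $\zeta_0$, we equip the last part of the counter's ascent with a stopwatch. This design matches Eq. (7) at every polynomial work budget up to $1/f$. For $R\ge9$, $\zeta<2$ and $0<\theta\le1$,

$$\sup_{\mathcal W\le f^{-\theta}}G_\tau=f^{(1-\theta)\zeta+\theta\zeta_0+o(1)}. \tag{10}$$

Together with Eq. (6), this shows that the optimum with unlimited work is $f^{\zeta_0+o(1)}$. By Eq. (7), any memory that holds a fixed fraction of this optimum has

$$\mathcal W\ge f^{-1+o(1)}. \tag{11}$$

With perfect gates, the corresponding requirement is only $\mathcal W\gtrsim\ln(1/f)$ [4].

For example, $R=10$ and $\kappa=10\gamma$ give $\zeta\approx1.186$ and $\zeta_0\approx1.181$. At $\kappa=2\gamma$ the values are $1.666$ and $1.641$. The quadratic regime begins near $\kappa=1.05\gamma$. Since $\zeta-\zeta_0$ is small in these examples, additional fuel buys very little information.

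## 3. Conclusions.

With bounded rates and readout from the memory alone, the logarithmic law cannot be attained at any fixed gating contrast. Cascades can discriminate arbitrarily well, but their delay changes the exponent. For $R\ge9$, Eq. (1) gives that exponent exactly.

Where the exponent is below two, Eq. (10) also separates the kinetic and thermodynamic limits. A memory that spends logarithmic work per observation can reach $f^\zeta$. To reach the kinetic ceiling, it must dissipate at a rate that decreases more slowly than any power of the observation frequency.

**Supplementary Material**

The supplement follows the references. Sections S1–S5 prove the upper bounds on information. Sections S6 and S7 analyze the constructions, and Section S8 describes the limits of the results.

**References**

[1] S. Still, D. A. Sivak, A. J. Bell and G. E. Crooks, Phys. Rev. Lett. **109**, 120604 (2012).

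[2] C. C. Govern and P. R. ten Wolde, Proc. Natl. Acad. Sci. USA **111**, 17486 (2014).

[3] A. J. Tjalma *et al.*, *Trade-offs between cost and information in cellular prediction*, arXiv:2301.03964.

[4] A. V. Dobrynin and A. Stroujkova, *Logarithmic thermodynamic cost of prediction from rare observations*, arXiv preprint (November 2026).

[5] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **71**, 4135 (1974).

[6] A. Murugan, D. A. Huse and S. Leibler, Proc. Natl. Acad. Sci. USA **109**, 12034 (2012).

[7] J. A. Owen, T. R. Gingrich and J. M. Horowitz, Phys. Rev. X **10**, 011066 (2020).

[8] J. A. Owen and J. M. Horowitz, *Size limits sensitivity in all kinetic schemes*, arXiv:2112.07777.

[9] M. E. Hellman and T. M. Cover, Ann. Math. Statist. **41**, 765 (1970).

[10] E. S. Page, Biometrika **41**, 100 (1954).

[11] H. V. Poor, Ann. Statist. **26**, 2179 (1998).

[12] P. Chebotarev and R. Agaev, Linear Algebra Appl. **356**, 253 (2002).

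[13] E. B. Davies, J. London Math. Soc. (2) **47**, 65 (1993).

# Supplementary Material

### S1. Stationary equations and entropy balance

The identities in this section are those of Ref. [4]. We assume $n\ge2$ and $f\le1$. Vectors are rows, and inequalities between them hold entrywise.

**Correlations.** Let $W_z$ be the memory generator and $\kappa_i^z$ the escape rate from $i$. The resolvent $K_z=(\lambda-W_z)^{-1}$ is nonnegative, with row sums $1/\lambda$. Put

$$b_z(i)=\langle Y\mathbf 1_{Z=z,M=i}\rangle,\qquad p=a_++a_-,\qquad c=b_++b_-.$$

Then $G_\tau=\sum_ip_i\Phi(qc_i/p_i)$, where $q=e^{-\lambda\tau}$ and $\Phi(x)=\sum_{k\ge1}x^{2k}/[2k(2k-1)]$. Since $x^2/2\le\Phi(x)\le x^2$ on $[-1,1]$,

$$\frac{q^2}2\sum_i\frac{c_i^2}{p_i}\le G_\tau\le\sum_i\frac{c_i^2}{p_i}. \tag{S1.1}$$

Multiplying the stationary master equation by $Y$ and summing over $Y$ gives

$$b_z=\frac f2\,(\eta z\,p+b_{-z}-b_z)K_z. \tag{S1.2}$$

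Because $|b_z|\le a_z$, we have $|b_z|\le u_z:=fpK_z$, and $u_z$ has total mass $f/\lambda$. The class of memories is symmetric under exchange of the two sensor values. For upper bounds it is therefore enough to estimate $\sum_iu_i^2/p_i$, where $u=u_+$.

**Probability balance.** Let $J_z(i)$ be the flux of sensor changes out of $(z,i)$. Then

$$a_zW_z=J_z-J_{-z},\qquad fa_z\lesssim J_z\le fa_z. \tag{S1.3}$$

For the lower bound, balance at the joint state $(Y,Z,M)=(-z,z,i)$ gives $(1+\kappa+f)\Pr(-z,z,i)\ge\Pr(z,z,i)$. In that state the sensor changes at rate at least $f/2$.

Equation (S1.3) has three consequences:

$$\sum_{i\ne j}a_z(i)w^z_{ij}\le(\kappa_j^z+f)a_z(j),\qquad a_zK_z\le a_z,\qquad h_i:=\frac{a_+(i)}{a_-(i)}\gtrsim f. \tag{S1.4}$$

The second follows from $a_z(\lambda-W_z)\ge(\lambda-f)a_z\ge a_z$. The third follows from $(\kappa+f)a_+\ge J_-$.

**Entropy balance.** The second law for the driven memory gives $P_m\ge0$ [4, Sec. S10], so $\mathcal W\ge1$. Multiplying Eq. (S1.3) by $\ln a_z$ and summing yields

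$$P_m=\Sigma+\sum_{z,i}J_z(i)\ln\frac{a_z(i)}{a_{-z}(i)},\qquad\Sigma=\sum_z\sum_{i\ne j}a_z(i)w_{ij}^z\ln\frac{a_z(i)w_{ij}^z}{a_z(j)w_{ji}^z}\ge0.$$

Since $J_z\ln(a_{-z}/a_z)\le fa_{-z}$, the negative terms in the sum containing $J_z$ total at least $-f$. Hence

$$\Sigma\le f\mathcal W,\qquad\sum_{i:\,h_i<1}a_-(i)\ln\frac1{h_i}\lesssim\mathcal W. \tag{S1.5}$$

### S2. Why a fixed number of states gives quadratic information

The matrix forest theorem [12] writes each entry of $K_z$ as a ratio of two sums over rooted spanning forests. Each term is a power of $\lambda$ times a product of at most $n-1$ rates. Equation (2) therefore gives $K_+\le R^{2n-2}K_-$. By Eq. (S1.4),

$$u_+=f(a_++a_-)K_+\le fR^{2n-2}p.$$

The same holds for $u_-$. Thus $|c_i|/p_i\le2fR^{2n-2}$, while $\sum_i|c_i|\le f$. Equation (S1.1) now gives Eq. (5).

### S3. The kinetic ceiling

For $0\le\sigma<1$ define

$$g_i=a_+(i)^{1-\sigma}a_-(i)^\sigma\le p_i,\qquad\|v\|_\sigma^2=\sum_i\frac{v_i^2}{g_i}.$$

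We prove that every vector $S\ge0$ satisfies

$$\|SK_+\|_\sigma\lesssim\|S\|_\sigma,\qquad0\le\sigma<\min(\sigma_*,1). \tag{S3.1}$$

**A bound at one state.** On each channel put $r_{ij}=w_{ij}^+/w_{ij}^-$. Define

$$E_i=\sum_jw_{ij}^+r_{ij}^\sigma,\qquad D_i=(\kappa_i^+)^{1-\sigma}(\kappa_i^-)^\sigma.$$

Choose $0\le\lambda'<\lambda$ so that $m:=m(\sigma)=(1+\lambda'/\kappa)^2$. We claim that

$$E_iD_i\le(\kappa_i^++\lambda')^2. \tag{S3.2}$$

On $[1/R,R]$ the convex function $r^{1+\sigma}$ lies below its chord $Ur-V$, where

$$U=\frac{\sinh[(1+\sigma)F]}{\sinh F},\qquad V=\frac{\sinh(\sigma F)}{\sinh F},\qquad U-V=m.$$

Hence $E_i\le U\kappa_i^+-V\kappa_i^-$. It follows that $E_iD_i\le(\kappa_i^+)^2\chi(\kappa_i^-/\kappa_i^+)$, where $\chi(y)=Uy^\sigma-Vy^{1+\sigma}$ is concave and $\chi(1)=m$.

Because $\sinh x/x$ increases, $\chi'(1)=\sigma U-(1+\sigma)V\ge0$. Convexity of $\sinh$ on $[0,\infty)$ gives

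$$m-1-\chi'(1)=(1-\sigma)U+\sigma V-1\ge0.$$

The tangent at $y=1$ therefore shows that $\chi(y)\le1+(m-1)\max(1,y)$. Consequently

$$E_iD_i\le(\kappa_i^+)^2+(m-1)\kappa\kappa_i^+\le(\kappa_i^++\lambda')^2.$$

**Summation over states.** Hölder's inequality, Eq. (S1.4) and concavity of the geometric mean give

$$\sum_ig_iw_{ij}^+r_{ij}^{-\sigma}\le g_j(\kappa_j^++f)^{1-\sigma}(\kappa_j^-+f)^\sigma\le g_j(D_j+Rf).$$

By the Cauchy–Schwarz inequality, any numbers $y_{ij}$ then obey

$$\sum_j\frac{\big(\sum_iy_{ij}w_{ij}^+\big)^2}{g_j(D_j+Rf)}\le\sum_{i,j}\frac{y_{ij}^2}{g_i}\,w_{ij}^+r_{ij}^\sigma. \tag{S3.3}$$

Take $y_{ij}=v_i$, with $v=SK_+$. The inner sum on the left is $I_j=(\lambda+\kappa_j^+)v_j-S_j$, and the right side is $\sum_jE_jv_j^2/g_j$. With $t_j=(E_j/D_j)^{1/2}\in[1/R,R]$, use

$$\frac{I_j^2}{D_j+Rf}\ge2t_jI_jv_j-t_j^2(D_j+Rf)v_j^2.$$

Since $t_j^2D_j+E_j=2t_j\sqrt{E_jD_j}$, Eq. (S3.2) gives

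$$\big[2(\lambda-\lambda')-R^2f\big]\sum_j\frac{t_jv_j^2}{g_j}\le2\sum_j\frac{t_jS_jv_j}{g_j}.$$

For small $f$, a final use of Cauchy–Schwarz proves Eq. (S3.1).

**Proof of Eq. (6).** We have $u\le fa_++fa_-K_+$. By Eqs. (S3.1) and (S1.4),

$$\sum_i\frac{u_i^2}{p_i}\lesssim f^2+f^2\sum_ia_-(i)h_i^{\sigma-1}\lesssim f^{1+\sigma}.$$

### S4. An inequality for balanced channels

This section is the only place where $R\ge9$ is used. Let $0<s<1/2$ and $k\in\{2,4\}$. We construct constants with

$$\alpha\ge0,\quad\beta_1\ge1/k,\quad\beta_2\ge0,\quad\beta_1+\beta_2\ge1,\quad\alpha+\beta_1+\beta_2=m(s) \tag{S4.1}$$

such that, for all $A,B\ge0$, $X>0$ and $r,r'\in[1/R,R]$,

$$rX^sAB^{k-1}+r'X^{1-s}A^{k-1}B\le(\beta_1r+\beta_2r'X+\alpha)A^k+(\beta_1r'X+\beta_2r+\alpha X)B^k. \tag{S4.2}$$

**The constants.** Put $t=R^s$, $\omega=1/k$ and $d=1-s-\omega>0$. Define

$$\Gamma(y)=\frac{y(R^2t-t^{-1})-(1-y)R(t-t^{-1})}{R^2-1},\qquad x_0=\frac{d(1-t^{-2})}{R-1},$$

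and set $\alpha=\Gamma(s)$, $\beta_1=\Gamma(\omega)$ and $\beta_2=\Gamma(1-s)-\Gamma(\omega)$. Their sum is $(Rt+t^{-1})/(R+1)=m(s)$. Substitution gives

$$\begin{aligned}\beta_2&=t(d+x_0)=Rtx_0+d/t,\\ R\beta_1+\alpha&=Rt(\omega-x_0)+s/t,\\ \beta_1+R\alpha&=Rt(s-x_0)+\omega/t.\end{aligned} \tag{S4.3}$$

In particular $\beta_2\ge d$. Also, $0\le x_0\le\min(2sF,1)/(R-1)\le\min(s,\omega)$.

To check the other conditions, note that for $0\le y\le1$

$$\Gamma(y)\ge yt-\frac{(1-y)(t-t^{-1})}{2\sinh F},\qquad\frac1{2\sinh F}\le\frac9{80}.$$

Bounding $t-t^{-1}$ in turn by $2sFt$, by $2(t-1)$ and by $t$, we find

$$\alpha\ge st\Big(1-\frac F{\sinh F}\Big)\ge0,\qquad\beta_1\ge\omega t-\frac{27}{160}(t-1)\ge\omega,\qquad\beta_1+\beta_2\ge9^s\Big(1-\frac{89}{80}s\Big).$$

The last function is log-concave, equals one at $s=0$, and exceeds one at $s=1/2$. This proves Eq. (S4.1).

**The inequality.** For $y>0$ and $0\le x\le\min(s,\omega)$, the weighted arithmetic–geometric mean inequality gives

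$$y^sAB^{k-1}\le(\omega-x)A^k+(d+x)B^k+xyA^k+(s-x)yB^k, \tag{S4.4}$$

$$y^{1-s}A^{k-1}B\le(s-x)A^k+xB^k+(d+x)yA^k+(\omega-x)yB^k. \tag{S4.5}$$

Equation (S4.2) is affine in $(r,r')$, so it suffices to check the four corners.

For $(r,r')=(R,1/R)$, put $y=X/R$. Add $Rt$ times Eq. (S4.4) at $x=x_0$ to $t^{-1}$ times Eq. (S4.5) at $x=0$. By Eq. (S4.3), the result is exactly Eq. (S4.2). The corner $(1/R,R)$ follows on exchanging $A$ with $B$, replacing $X$ by $1/X$, and multiplying by $X$.

For $r=r'$, put $y=X$ and choose $x$ so that $d+2x=\min(\beta_2,1-\omega)$. This is allowed because $0\le x\le s/2\le\omega$. Adding Eqs. (S4.4) and (S4.5) bounds the left side of Eq. (S4.2) by

$$r\big[(1-d-2x)(A^k+XB^k)+(d+2x)(B^k+XA^k)\big].$$

Here $1-d-2x=\max(1-\beta_2,\omega)\le\beta_1$ and $d+2x\le\beta_2$, which completes the proof.

### S5. Universal work bound

Assume $R\ge9$. Fix $s$ and $\sigma$ with

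$$0<s<\tfrac12,\qquad s\le s_*,\qquad s\le\sigma<\min(\sigma_*,2s).$$

Put $\Delta=2s-\sigma\in(0,1/2)$ and $\mu=\min(1,\mathcal W/L)\ge1/L$. We prove

$$G_\tau\lesssim f^{1+2s}\,\mathcal W^\Delta\mu^{1-\Delta}. \tag{S5.1}$$

#### S5.1. Separating the balanced fluxes

On each channel define

$$\phi_{ij}=a_-(i)w^-_{ij},\qquad\bar\phi_{ij}=\min(\phi_{ij},\phi_{ji}),\qquad\delta_{ij}=1-\frac{\bar\phi_{ij}}{\phi_{ij}},\qquad\bar w_{ij}=(1-\delta_{ij})w^+_{ij}.$$

The flux $\bar\phi$ is symmetric, and $a_+(i)\bar w_{ij}=\bar\phi_{ij}r_{ij}h_i$. If $\phi_{ij}>\phi_{ji}$, then $\phi_{ij}\delta_{ij}^2\le(\phi_{ij}-\phi_{ji})\ln(\phi_{ij}/\phi_{ji})$. Otherwise $\delta_{ij}=0$. Hence

$$\sum_{i,j}\phi_{ij}\delta_{ij}^2\le\Sigma\le f\mathcal W. \tag{S5.2}$$

Partition the states into shells $\Lambda_1=\{h\ge1\}$ and $\Lambda_H=\{H\le h<2H\}$ for $H=1/2,1/4,\dots$. Fix one shell index $H\le1$, and let $\Omega=\{h<H\}$. The constants below do not depend on $H$.

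Let $v\ge0$ vanish outside $\Omega$ and solve

$$(\lambda+\kappa_j^+)v_j=\sum_{i\in\Omega}v_i\bar w_{ij}+S_j,\qquad j\in\Omega, \tag{S5.3}$$

with source $S=fp\mathbf 1_\Omega$. This is the part of $u$ that has used only balanced fluxes and has not left $\Omega$. Applying $\lambda-W_+$ to $v$ shows that

$$u=v+\big(fp\mathbf 1_{\Omega^c}+S^{\rm exit}+S^{\rm irr}\big)K_+, \tag{S5.4}$$

where

$$S_j^{\rm exit}=\mathbf 1_{j\notin\Omega}\sum_iv_i\bar w_{ij},\qquad S_j^{\rm irr}=\sum_iv_i\delta_{ij}w^+_{ij}.$$

#### S5.2. Moment bounds for the balanced part

For $i\in\Omega$ put

$$e_i=\frac{v_i}{a_+(i)},\qquad A_i=e_ih_i^s,\qquad\ell_i=\kappa_i^+-\sum_{j\in\Omega}\bar w_{ij}.$$

Thus $\ell_i$ is the total rate of unbalanced jumps and exits from $i$. We claim that

$$Q_k:=\sum_{i\in\Omega}a_+(i)\ell_iA_i^k\lesssim f^{1+ks}\mu,\qquad k=2,4. \tag{S5.5}$$

The argument is a weighted energy estimate in the manner of Davies [13], with a power of $h$ as the weight.

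**An arbitrary source.** First let $S\ge0$ in Eq. (S5.3) be arbitrary. Choose $s'=s-O(f)$ such that $m(s')=m(s)-Rf/\kappa$. Use the constants of Section S4 for $s'$, and put $B_i=e_ih_i^{s'}$. Multiplying Eq. (S5.3) by $e_j^{k-1}h_j^{ks'}$ and summing over $\Omega$ gives

$$\sum_j(\lambda+\kappa_j^+)a_+(j)B_j^k=\sum_{i,j\in\Omega}\bar\phi_{ij}r_{ij}h_i^{1-s'}h_j^{s'}B_iB_j^{k-1}+\sum_jS_je_j^{k-1}h_j^{ks'}.$$

Pair the terms $(i,j)$ and $(j,i)$, extract the factor $\bar\phi_{ij}h_i$, and apply Eq. (S4.2) with $X=h_j/h_i$. The double sum is bounded by a sum in which $B_i^k$ has coefficient

$$\begin{aligned}\sum_{j\in\Omega}\bar\phi_{ij}(\beta_1r_{ij}h_i+\beta_2r_{ji}h_j+\alpha h_i)&\le a_+(i)\big[\beta_1(\kappa_i^+-\ell_i)+\beta_2(\kappa_i^++f)+\alpha\kappa\big]\\&\le a_+(i)\big[\kappa_i^++(m(s')-1)\kappa+Rf-\ell_i/4\big]\\&\le a_+(i)\big[\kappa_i^++\lambda-\ell_i/4\big].\end{aligned}$$

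The first line uses Eq. (S1.4). The second uses Eq. (S4.1) and $\beta_2\le m(s')\le R$. The third uses $s\le s_*$.

On $\Omega$ we have $f\lesssim h<1$, so $h^{s'}$ and $h^s$ agree within a constant factor. Therefore

$$Q_k\lesssim\sum_jS_je_j^{k-1}h_j^{ks}. \tag{S5.6}$$

**The actual source.** Next take $S=fp\mathbf 1_{\Lambda_{H'}}$ for a single shell $H'<H$. Then $S\le2fa_-$ and $S\le2fa_+/H'$. Since $v\le SK_+$, Eq. (S1.4) gives $e\le2f/H'$. For this source, Eq. (S5.6) yields

$$Q_k\lesssim f^k\,a_-(\Lambda_{H'})\,(H')^{-kd},\qquad d=1-s-1/k>0.$$

The solution $v$ is linear in $S$. For the full source, Minkowski's inequality gives

$$Q_k^{1/k}\lesssim f\sum_{H'}a_-(\Lambda_{H'})^{1/k}(H')^{-d}.$$

Only shells with $H'\gtrsim f$ are nonempty. For $H'\le\sqrt f$, Eq. (S1.5) gives $a_-(\Lambda_{H'})\lesssim\mu$, so these shells contribute $O(\mu^{1/k}f^{-d})$ to the sum. The other shells contribute $O(f^{-d/2})$, which is smaller because $\mu\ge1/L$. This proves Eq. (S5.5).

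#### S5.3. Information in each shell

On $\Lambda_H$ we have $v=0$, together with

$$\frac1{p_i}\le\frac{2H}{a_+(i)},\qquad\frac1{p_i}\le\frac{(2H)^{1-\sigma}}{g_i}. \tag{S5.7}$$

We estimate the three remaining terms of Eq. (S5.4).

**The source outside $\Omega$.** Since $p\mathbf 1_{\Omega^c}\le2a_+/H$, its contribution to $u$ is at most $2fa_+/H$. On $\Lambda_H$ this is at most $4fp$.

**Balanced exits.** For $j\notin\Omega$ we have $S_j^{\rm exit}=\sum_{i\in\Omega}\bar\phi_{ij}r_{ij}h_ie_i$ and $\sum_i\bar\phi_{ij}\le\kappa a_-(j)\le\kappa a_+(j)/H$. Cauchy–Schwarz and $2s<1$ give

$$\|S^{\rm exit}\|_0^2\le\frac{\kappa R}H\sum_{i\in\Omega}a_+(i)\ell_ih_ie_i^2\le\kappa RH^{-2s}Q_2. \tag{S5.8}$$

**Unbalanced jumps.** For $i\in\Omega$ let $\nu_i=a_+(i)\sum_jw^+_{ij}\delta_{ij}^2$. Then $\nu_i\le a_+(i)\ell_i$, and Eq. (S5.2) gives $\sum_i\nu_i/h_i\le Rf\mathcal W$. Apply Eq. (S3.3) with $y_{ij}=v_i\delta_{ij}$, and then Hölder's inequality:

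$$\begin{aligned}\|S^{\rm irr}\|_\sigma^2&\lesssim\sum_i\nu_iA_i^2h_i^{-\Delta}\le\Big(\sum_i\frac{\nu_i}{h_i}\Big)^{\Delta}\Big(\sum_i\nu_iA_i^4\Big)^{\Delta}\Big(\sum_i\nu_iA_i^2\Big)^{1-2\Delta}\\&\lesssim(f\mathcal W)^\Delta Q_4^\Delta Q_2^{1-2\Delta}\lesssim f^{1+2s}\mathcal W^\Delta\mu^{1-\Delta}.\end{aligned} \tag{S5.9}$$

Now apply Eq. (S3.1) to $S^{\rm exit}$ with exponent $0$, and to $S^{\rm irr}$ with exponent $\sigma$. By Eq. (S5.7),

$$\sum_{i\in\Lambda_H}\frac{u_i^2}{p_i}\lesssim f^2p(\Lambda_H)+H^{1-2s}f^{1+2s}\mu+H^{1-\sigma}f^{1+2s}\mathcal W^\Delta\mu^{1-\Delta}.$$

Both powers of $H$ are summable over the shells. Since $f^2\lesssim f^{1+2s}\mu$ and $\mu\le\mathcal W$, Eq. (S5.1) follows.

#### S5.4. Power bounds

If $\zeta<2$, take $s=s_*$ and $\sigma$ just below $\sigma_*$. This proves Eq. (7) for $\Delta$ just above $\zeta-\zeta_0$. Larger values follow because the right side increases with $\Delta$.

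A power budget implies $f\lesssim P$ and $f\mathcal W\lesssim P$. With $\mu\le\mathcal W/L$, Eq. (S5.1) becomes

$$G_\tau\lesssim f^{2s}(f\mathcal W)L^{\Delta-1}\lesssim\frac{P^{1+2s}}{[\ln(1/P)]^{1-\Delta}}.$$

For $\zeta<2$ this gives the upper bound in Eq. (9). For $\zeta\ge2$, take $\sigma=s$ and let $s$ approach $1/2$. The result is $G^*(P)\le P^{2-o(1)}$.

The matching bound $G^*(P)\gtrsim P^2$ is Eq. (S8.7) of Ref. [4]. It uses a two-state memory whose two fixed rates are exchanged when the sensor changes, and we choose their ratio to be $R$.

### S6. A counter attains the low-power exponent

In this section and the next, $R>1$ and $\zeta<2$. Thus $s_*<\sigma_*<1$. Define

$$\rho=\frac\kappa{\kappa+\lambda},\qquad N=\Big\lceil\frac LF\Big\rceil,\qquad N_1=2N+\Big\lceil\frac L{\ln(1/\rho)}\Big\rceil.$$

The counter has sites $0,\dots,N_1$. It attempts steps, which we call ticks, at Poisson rate $\kappa$. The attempted step $\xi=\pm1$ equals $Z$ with probability $R/(1+R)$. A step that would leave the range is discarded. These rates satisfy Eq. (2).

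**Occupations and work.** Sum Eq. (S1.3) over the sites on one side of an edge. For each $z$, the net current through that edge has magnitude at most $f$. Each edge has affinity $F$, so $P_m\le2fFN_1\lesssim fL$. Iterating the same current bound gives

$$a_-(i)\le R^{-i}a_-(0)+O(f),\qquad a_+(i)\le R^{i-N_1}+O(f). \tag{S6.1}$$

Normalization then implies $a_-(0)\gtrsim1$. Also $p_N\lesssim f$, and $a_+(i)\lesssim f$ for $i\le N_1-N$.

**Correlation at site $N$.** The entry $(\kappa+\lambda)K_z(i,j)$ is the sum over $l\ge0$ of $\rho^l$ times the probability of moving from $i$ to $j$ in $l$ ticks at fixed $z$.

We first bound $(pK_-)_N$. The part $a_-$ of $p$ contributes $O(f)$, by Eq. (S1.4). The part of $a_+$ on sites up to $N_1-N$ has mass $O(fL)$. The rest must travel at least $N_1-2N$ steps, and $\rho^{N_1-2N}\le f$. Thus $(pK_-)_N\lesssim fL$.

Since $\sum_i|b_z(i)|\le f/\lambda$, Eq. (S1.2) gives

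$$c_N\ge\frac{\eta f}2(pK_+)_N-O(f^2L). \tag{S6.2}$$

Let $X_l$ be the position after $l$ ticks at $z=+1$, starting from $0$. Let $T_i$ be the number of ticks needed to reach a site $i\le N$. Because $\rho\,m(s_*)=1$, the process $\rho^lR^{s_*X_l}$, stopped at $T_i$, is a bounded submartingale. Discarded steps at site $0$ only increase it. Optional stopping gives

$$\langle\rho^{T_i}\rangle\ge R^{-s_*i}. \tag{S6.3}$$

Therefore $(pK_+)_N\gtrsim f^{s_*}$ and $c_N\gtrsim f^{1+s_*}$. By Eq. (S1.1), $G_\tau\gtrsim c_N^2/p_N\gtrsim f^\zeta$. This proves Eq. (8).

**Intermittent operation.** Attach an idle state to site $0$. It is entered at rate $\epsilon$ and left at rate $\epsilon p_0/(L-1)$, for both sensor values. Here $p_0$ refers to the original counter. The escape cap still holds for small $\epsilon$, since site $0$ had escape rate below $\kappa$.

Let $\epsilon\to0$ at fixed $f$. Every limit of the stationary law is a mixture of the stationary counter and the idle state. The net current across the new edge vanishes, which fixes the weight of the counter at $1/L$. Both $G_\tau$ and $P_m$ thus converge to their previous values divided by $L$.

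For small enough $\epsilon$ we obtain $G_\tau\gtrsim f^\zeta/L$ and $P_m\lesssim f$. Taking $f$ to be a small constant multiple of $P$ proves the lower bound in Eq. (9).

### S7. A stopwatch attains the information–work trade-off

Fix $0<\theta<1$, and put $D=\lfloor\theta N\rfloor$ and $N_0=N-D$. Call the sites $N_0<i\le N$ the *window*. A sequence of steps is *admissible* if it starts at $N_0$, remains in the window thereafter, and ends at $N$.

**Choice of detection time.** Multiply the probability of a step $\xi$ at $z=+1$ by $\rho^2R^{\sigma_*\xi}$. Because $\rho^2m(\sigma_*)=1$, this defines a new random walk, and its drift is positive. With probability bounded below, it advances $D$ sites within $N^2$ steps while staying above its starting point.

Hence there is a length $n_0\le N^2$ for which the total probability $\pi$ of admissible sequences at $z=+1$ satisfies

$$\rho^{2n_0}\pi\gtrsim L^{-2}R^{-\sigma_*D}. \tag{S7.1}$$

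**The memory.** Inside the window the counter carries a label in $\{1,\dots,n_0,\infty\}$. Entry from below sets the label to $1$, and entry from above sets it to $\infty$. Each further step raises it by one, with all values above $n_0$ merged into $\infty$. Leaving the window erases the label.

The position evolves exactly as in Section S6, and Eq. (2) holds. Some transitions have no reverse, which we correct below. The informative state, denoted $\star$, is site $N$ with label $n_0$.

**Probability of the informative state.** The memory is in $\star$ exactly when its last $n_0$ steps form an admissible sequence. Ticks are independent of the sensor, so the joint state just before those steps has the stationary law. There are three cases.

If the sensor does not change during the sequence, the contribution to $p_\star$ is at most $a_+(N_0)\pi+a_-(N_0)R^{-D}\pi$. This is $O(f\pi)$ by Eq. (S6.1).

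Exactly one sensor change has probability $O(fn_0)$. The steps made at $Z=-1$ then form an initial or a final segment. For an admissible sequence, the net displacement $x$ of that segment is nonnegative. The probability of the sequence is $R^{-x}\le1$ times its probability at $z=+1$. This case contributes $O(fn_0\pi)$.

Two or more changes have probability $O(f^2n_0^2)$. Equation (S7.1) gives $\pi\gtrsim f^{\sigma_*}/L^2$, so this term is negligible. Altogether,

$$p_\star\lesssim fL^2\pi. \tag{S7.2}$$

**Correlation of the informative state.** Equation (S6.2) remains valid with $\star$ in place of $N$, because $(pK_-)_\star$ is at most the total at site $N$. Count the paths that start at $0$, reach $N_0$ for the first time, and then follow an admissible sequence of length $n_0$. By Eq. (S6.3),

$$(pK_+)_\star\gtrsim R^{-s_*N_0}\rho^{n_0}\pi.$$

By Eq. (S7.1) and $s_*<\sigma_*$, the right side is $\gtrsim f^{\sigma_*}/L^2$. This is much larger than $fL$, so the error term in Eq. (S6.2) can be dropped. We obtain

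$$G_\tau\gtrsim\frac{c_\star^2}{p_\star}\gtrsim\frac f{L^2}R^{-2s_*N_0}\rho^{2n_0}\pi\gtrsim L^{-4}f^{(1-\theta)\zeta+\theta\zeta_0}. \tag{S7.3}$$

**Reverse channels and work.** Let $n=O(L^3)$ be the number of states, and put $\epsilon=e^{-L^2}$. Replace every off-diagonal rate by $(1-\epsilon)w^z_{ij}+\epsilon\kappa/n$. This preserves Eq. (2) and gives every channel a reverse. All affinities are $O(L^2)$.

This change is negligible in the stationary state. Indeed, $N_1$ consecutive downward ticks bring the unmodified memory to site $0$ from any state. The unmodified joint process therefore reaches $(Y,Z,M)=(+,+,0)$ at time $N_1/\kappa$ with probability at least $f^{C}$, for a fixed $C$ and from every initial state. Its evolution over that time contracts total variation by the factor $1-f^C$.

The modified evolution over the same time differs by $O(\epsilon L)$. The two stationary laws thus differ by $O(\epsilon Lf^{-C})$, which is smaller than every power of $f$. Equation (S7.3) is unaffected.

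Channels away from the window use power $O(fL)$, as before. By Eq. (S6.1), the total flux through channels that touch the window is $O(R^{-N_0}+fL)$. Therefore

$$P_m\lesssim L^2(R^{-N_0}+fL)\lesssim L^2f^{1-\theta}. \tag{S7.4}$$

Given a budget $\mathcal W\le f^{-\theta}$ with $0<\theta\le1$, use this construction with any $\theta'<\theta$, and let $\theta'$ approach $\theta$. This proves the lower bound in Eq. (10). The upper bound follows from Eq. (7) as $\Delta$ approaches $\zeta-\zeta_0$.

Finally, if $G_\tau\ge f^{\zeta_0+o(1)}$, then Eq. (7) requires $\mathcal W^\Delta\ge f^{\zeta_0-\zeta+o(1)}$ for every allowed $\Delta$. This is Eq. (11).

### S8. Domain of validity

**Weak contrast.** Equations (5), (6) and (8) do not use $R\ge9$. For $1<R<9$ they place the low-power exponent between $\min(\zeta_0,2)$ and $\min(\zeta,2)$. The logarithmic law therefore fails there too, but we do not determine the exact exponent.

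**Logarithmic factors.** Equation (9) fixes the power of $P$. It fixes the power of the logarithm only to within $\zeta-\zeta_0$.

**Joint readout.** The restriction to readout from the memory is essential. In the counter of Section S6, the joint state $(Z,M)=(+,0)$ has probability $O(f)$. By Eq. (S1.2), its correlation with $Y$ is $\gtrsim f$. These two estimates hold for any $R>1$ and $\kappa>0$. A decoder with direct access to the sensor thus obtains information of order $f$ at power $O(fL)$, and recovers the scaling $P/\ln(1/P)$ of Ref. [4].
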